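# A SHORT PROOF OF THE CONVEXITY OF CIRCULAR CONE TRACE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Chang and Lin proved that the trace function of a twice continuously differentiable convex function $f$ is convex on the circular cone $\mathcal L_\theta$, provided that $\theta\le45^\circ$ and $f$ is decreasing, or $\theta\ge45^\circ$ and $f$ is increasing. We prove this in a few lines by writing the trace function as a maximum of convex functions. The proof uses no derivatives and gives convexity on the whole space.

*Mathematics Subject Classification.* 26A51, 26B25, 90C25.

*Key words and phrases.* Circular cone, trace function, convexity, Peierls' inequality.

## 1. Introduction

Let $n\ge2$, and write the points of $\mathbb R^n$ as $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}$. For an angle $\theta\in(0^\circ,90^\circ)$, put
$$\alpha:=\cot\theta,\qquad \beta:=\tan\theta .$$
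The circular cone of angle $\theta$ is
$$\mathcal L_\theta:=\{x\in\mathbb R^n\mid x_1\ge\alpha\|x_2\|\},\tag{1.1}$$
where the norm is Euclidean. The choice $\theta=45^\circ$ gives the second-order cone (SOC). In the decomposition of Zhou and Chen [8], the spectral values of $x$ are
$$\lambda_1(x)=x_1-\alpha\|x_2\|,\qquad \lambda_2(x)=x_1+\beta\|x_2\|,\tag{1.2}$$
and the *trace function* of a scalar function $f$ is
$$f^{\rm tr}(x):=f(\lambda_1(x))+f(\lambda_2(x)).\tag{1.3}$$

Chen, Liao and Pan [5] obtained the convexity of SOC trace functions, for smooth convex $f$, from the Schur Complement Theorem. Chang and Chen [4] treated symmetric cones. For circular cones, Wu, Chang and Lin [7, Theorem 2.4] showed that $f^{\rm tr}$ is convex on $\mathcal L_\theta$ when $f:\mathbb R\to\mathbb R$ is convex and of class $C^2$, and either $\theta\le45^\circ$ and $f$ is decreasing, or $\theta\ge45^\circ$ and $f$ is increasing.

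Theirs is the only proof of this theorem that we know of in the literature. It computes the Hessian of $f^{\rm tr}$ away from the axis $x_2=0$ and shows that it is positive semidefinite, using a Schur complement and a separate argument when the pivot vanishes. Since $f^{\rm tr}$ need not be differentiable on the axis, it then distinguishes four positions of a segment relative to the axis.

We instead replace $\|x_2\|$ in (1.2) by a linear form $\langle w,x_2\rangle$ and maximize over $\|w\|\le1$. This removes the Hessian, the Schur complement and all four cases.

The idea of writing a trace function as a maximum is classical. For a Hermitian matrix $A$ and a convex $f$, Peierls' inequality says that $\operatorname{tr}f(A)$ is the maximum of $\sum_j f(\langle u_j,Au_j\rangle)$ over orthonormal bases $(u_j)$, and the convexity of $\operatorname{tr}f(A)$ follows; see Carlen [3]. Formula (2.3) below is the SOC version of this fact when $\theta=45^\circ$. Related reductions to the spectrum go back to Davis [6], and a recent framework that includes block-radial functions is due to Bùi, Bùi and Clason [2].

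For the SOC, changing the sign of $\|x_2\|$ in (1.2) just exchanges the two spectral values. At other angles this symmetry is lost. Our observation is that the sign change still exchanges them *up to a common shift*, and the monotonicity of $f$ takes care of that shift. None of the results cited above is used in the proofs.

## 2. Convexity under the monotone condition

We say that $f$ satisfies the *monotone condition* if
$$f \text{ is nonincreasing when } \theta<45^\circ,\qquad f \text{ is nondecreasing when } \theta>45^\circ. \tag{M}$$
Nothing is required when $\theta=45^\circ$, so the hypothesis of [7] implies (M). Since $\beta-\alpha$ has the sign of $\theta-45^\circ$, condition (M) says that
$$f(u)\le f\big(u+(\beta-\alpha)r\big)\qquad\text{for all } u\in\mathbb R,\ r\ge0. \tag{2.1}$$

**Lemma 2.1.** *Let $f:\mathbb R\to\mathbb R$ be convex and satisfy* (M). *Fix $s\in\mathbb R$ and put*
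$$g_s(t):=f(s-\alpha t)+f(s+\beta t).$$
*Then $g_s(t)\le g_s(r)$ whenever $|t|\le r$.*

*Proof.* By (2.1),
$$f(s+\alpha r)\le f(s+\beta r)\qquad\text{and}\qquad f(s-\beta r)\le f(s-\alpha r).$$
Adding these gives $g_s(-r)\le g_s(r)$. As $g_s$ is convex,
$$g_s(t)\le\max\{g_s(-r),\,g_s(r)\}=g_s(r).\tag{2.2}$$
□

**Theorem 2.2.** *Let $f:\mathbb R\to\mathbb R$ be convex and satisfy* (M). *Then $f^{\rm tr}$ is convex on $\mathbb R^n$, and in particular on $\mathcal L_\theta$.*

*Proof.* For each $w\in\mathbb R^{n-1}$, the function
$$F_w(x):=f\big(x_1-\alpha\langle w,x_2\rangle\big)+f\big(x_1+\beta\langle w,x_2\rangle\big)=g_{x_1}\big(\langle w,x_2\rangle\big)$$
is convex, because both arguments of $f$ are linear in $x$. As $w$ runs over the closed unit ball, $\langle w,x_2\rangle$ runs over $[-\|x_2\|,\|x_2\|]$. Hence Lemma 2.1 gives
$$f^{\rm tr}(x)=g_{x_1}(\|x_2\|)=\max_{\|w\|\le1}F_w(x).\tag{2.3}$$
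A pointwise maximum of convex functions is convex. □

This completes the proof of [7, Theorem 2.4]. The same formula gives strict convexity, which is stated in [7, Corollary 2.5], with the proof omitted, for $C^2$ functions with $f''>0$.

**Corollary 2.3.** *If $f:\mathbb R\to\mathbb R$ is strictly convex and satisfies* (M), *then $f^{\rm tr}$ is strictly convex on $\mathbb R^n$.*

*Proof.* Let $z=\tau x+(1-\tau)y$ with $0<\tau<1$, and choose $w$ with $\|w\|\le1$ and $\langle w,z_2\rangle=\|z_2\|$. Then
$$f^{\rm tr}(z)=F_w(z)\le\tau F_w(x)+(1-\tau)F_w(y)\le\tau f^{\rm tr}(x)+(1-\tau)f^{\rm tr}(y).$$
Suppose that both inequalities are equalities. We show that $x=y$.

Since $f$ is strictly convex, equality in the first one forces each of the two linear arguments in $F_w$ to take the same value at $x$ and at $y$. As $\alpha+\beta>0$, this gives
$$x_1=y_1,\qquad \langle w,x_2\rangle=\langle w,y_2\rangle=\|z_2\|.$$
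In particular $0\le\|z_2\|\le\|x_2\|$, and equality in the second one gives $g_{x_1}(\|z_2\|)=g_{x_1}(\|x_2\|)$. But $g_{x_1}$ is strictly convex, so (2.2) is strict for $|t|<r$. Hence $\|x_2\|=\|z_2\|$, and likewise $\|y_2\|=\|z_2\|$. Therefore
$$\tau(1-\tau)\|x_2-y_2\|^2=\tau\|x_2\|^2+(1-\tau)\|y_2\|^2-\|z_2\|^2=0,$$
and $x=y$. □

**Remark 2.4.** The proofs of Lemma 2.1 and Theorem 2.2 never subtract values of $f$. They therefore hold unchanged for convex $f:\mathbb R\to\mathbb R\cup\{+\infty\}$ satisfying (M).

## 3. Counterexamples without the monotone condition

Four convex functions with nonconvex trace functions are examined in [7, Section 3]. In this section, which is not needed for the proof above, we show that they all fail for the same reason.

**Theorem 3.1.** *Let $(J,S)$ be either $(\mathbb R,\mathbb R^n)$ or $((0,\infty),\operatorname{int}\mathcal L_\theta)$, and let $f:J\to\mathbb R$ be convex. Then $f^{\rm tr}$ is convex on $S$ if and only if $f$ satisfies* (M) *on $J$.*

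*Proof.* Suppose that $f^{\rm tr}$ is convex on $S$. Let $f$ be differentiable at $s\in J$, and let $e\in\mathbb R^{n-1}$ be a unit vector. For small $r>0$ the points $(s,\pm re)$ lie in $S$ and have midpoint $(s,0)$, so
$$2f(s)\le f(s-\alpha r)+f(s+\beta r).$$
Subtracting $2f(s)$, dividing by $r$ and letting $r\to0^+$, we get $(\beta-\alpha)f'(s)\ge0$. A convex function on an open interval is locally Lipschitz, so it is differentiable almost everywhere and is an integral of its derivative. Thus $(\beta-\alpha)f$ is nondecreasing on $J$, which is (M).

For $J=\mathbb R$ the converse is Theorem 2.2. For $J=(0,\infty)$ we extend $f$ to $\mathbb R$. If $\theta\le45^\circ$, give it the value $+\infty$ on $(-\infty,0]$. If $\theta>45^\circ$, give it the value $f(0^+)$ there; this limit is finite because $f$ is nondecreasing and lies above a supporting line. In both cases the extension is convex and satisfies (M), so Theorem 2.2 and Remark 2.4 apply. □

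**Example 3.2.** Condition (M) fails on $(0,\infty)$ for $e^t$ when $\theta<45^\circ$, for $e^{-t}$ and $-\ln t$ when $\theta>45^\circ$, and for $(t-1)^2$ when $\theta\ne45^\circ$. These are Examples 3.1–3.4 of [7]. By Theorem 3.1, their trace functions are nonconvex on $\operatorname{int}\mathcal L_\theta$ at each of the listed angles and for every $n\ge2$.

**Example 3.3.** Take $f(t)=-\ln t$, or $f(t)=t^{-p}$ with $p>0$. Theorem 3.1 shows that each of the barrier functions
$$-\ln\big(\lambda_1(x)\lambda_2(x)\big)\qquad\text{and}\qquad\lambda_1(x)^{-p}+\lambda_2(x)^{-p}$$
is convex on $\operatorname{int}\mathcal L_\theta$ exactly when $\theta\le45^\circ$.

## 4. Conclusion

The theorem of [7] comes down to the inequality $g_s(-r)\le g_s(r)$, which is the monotone condition applied to each of two terms. For convex $f$, this inequality makes $f^{\rm tr}$ the maximum (2.3), and points on the axis of the cone need no separate treatment. The smoothness assumption can therefore be dropped, while Theorem 3.1 shows that the monotone condition on $(0,\infty)$ cannot.
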